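# Sharp Limits on Linear Convergence for Compressed Zeroth-Order Distributed Optimization with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed zeroth-order algorithm of Wang, Yi and Hong converges linearly under the Polyak–Łojasiewicz (P–Ł) condition when noise and heterogeneity are multiplicative, but its proved rate does not improve with the number $n$ of agents. We study how much improvement is possible. Let $p\ge8$ be the dimension and $\eta_1>0$ the relative noise level, and consider the contractive compressor that delivers each message with probability $\delta$. On every connected graph, no two-point algorithm has a worst-case error decaying faster than $(1+1/\tau)^{-T}$, even with identical strongly convex costs. Here $\tau$ solves an explicit Perron-root equation for the passage times of the network. The proof combines Fisher information with Hardy's inequality.

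For $1\ll\eta_1^2\ll p$, the bound is sharp up to one transmission delay. With messages of unrestricted length, the time constant $(1+o(1))\tau+1/\delta-1$ is attained with high probability on every common P–Ł cost with a unique minimizer and a Lipschitz Hessian, whatever its condition number. For arbitrary contractive compressors on $q$-dimensional tori, with identical costs, $\delta p\ge1$ and the other constants fixed, the optimal time constant has order $p/n+(p/\delta^q)^{1/(q+1)}$.

## I. INTRODUCTION

In distributed zeroth-order optimization, $n$ agents minimize an average of local costs on $\mathbb R^p$ using noisy function values and messages from their neighbors. Two-point methods achieve linear speedup under exact communication [2] and under compression [1], [3]. In particular, the CZSD algorithm of [1] has rates $\mathcal O(\sqrt{p/(nT)})$ in general and $\mathcal O(p/(nT))$ under the P–Ł condition, with leading constants independent of the network. Theorem 3 of [1] gives linear convergence when noise and heterogeneity are proportional to the gradient. Its step size is $\mathcal O(1/p)$ for every $n$, so it certifies no benefit from cooperation.

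Existing lower bounds do not say whether this is necessary. The bounds for compression in [4], [5] and for networks in [6] concern gradient oracles, and their communication terms rely on different local costs. For identical costs, [7] determines the time complexity on every network up to a factor $\log n$, and [8] adds bandwidth limits. These two works treat zero-respecting first-order methods with bounded variance and sublinear rates. The zeroth-order lower bounds in [9], [10] also concern sublinear rates.

The closest results for multiplicative noise analyze particular algorithms. Vogels, Hendrikx and Jaggi [11] compute the exact rate of decentralized SGD on isotropic random quadratics, through a fixed-point equation for an effective number of neighbors. Guillaume and Chhor [12] determine, up to a constant factor, the worst-case rate of constant-step minibatch zeroth-order SGD on strongly convex interpolating problems. In control, [13] shows that multiplicative observation noise limits every strategy for a scalar system.

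This leaves the following question: *what is the best linear rate available to any two-point algorithm on a given network with compressed communication?*

**Main Contributions:**

(i) Theorem 1 bounds the linear rate of all randomized adaptive algorithms on every connected graph, for $p\ge8$, $\eta_1>0$ and erasure compressors, which include exact communication.

(ii) Theorem 2 determines the logarithm of the minimax error on a class of locally quadratic problems, at every horizon, up to an additive constant and a factor $\gamma$. This factor tends to one when $1\ll\eta_1^2\ll p$. Theorem 3 extends the upper bound to common P–Ł costs with a unique minimizer and a Lipschitz Hessian. Both upper bounds use erasure compressors and messages of unrestricted length. To our knowledge, no earlier bound for all algorithms identifies the leading constant of such a rate.

(iii) Theorem 4 treats every contractive compressor, with one compressed vector per iteration. It adds linear speedup to the setting of [1, Theorem 3]. For identical costs, fixed problem constants and $\delta p\ge1$, its dependence on $p,n,\delta$ is optimal on tori.

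**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. The unit ball and sphere of $\mathbb R^p$ are $\mathbb B^p$ and $\mathbb S^p$. The spectral radius is $\rho(\cdot)$.

**Organization:** Section II gives the model, Section III the constructions and lemmas, and Section IV the theorems. Section V evaluates the rate on standard graphs. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

The agents occupy a connected undirected graph with neighbor sets $\mathcal N_i$ and distances $d_{ij}$. They solve

$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)].\tag{1}$$

### A. Assumptions

We use the hypotheses of [1, Theorem 3].

**Assumption 1 (Compressor).** For some $r>0$ and $\delta\in(0,1]$, $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Each iteration uses fresh randomness.

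**Assumption 2 (Smoothness).** Almost every $F_i(\cdot,\xi_i)$ has an $\ell$-Lipschitz gradient.

**Assumption 3 (Multiplicative noise).** $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\eta_1^2\|\nabla f_i(x)\|^2$.

**Assumption 4 (Relative heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\eta_2\|\nabla f(x)\|$.

**Assumption 5 (P–Ł condition).** $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$, where $0<\nu\le\ell$ and $f^*=\inf f>-\infty$.

### B. Two-Point Algorithms

In iteration $k=0,1,\dots$, agent $i$ chooses an estimate $x_{i,k}$, two query points and a vector to compress. These are arbitrary measurable functions of its earlier observations and a shared random seed. It then observes $F_i(\cdot,\xi_{i,k})$ at both points, for a fresh independent sample, together with its own and its neighbors' compressed vectors. The graph and all constants are known. CZSD is one such algorithm.

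We use the error criterion of [1],

$$\mathcal E_T=\mathbb E\Big[\frac1n\sum_i\|x_{i,T}-\bar x_T\|^2+f(\bar x_T)-f^*\Big],\qquad\bar x_T=\frac1n\sum_ix_{i,T}.\tag{2}$$

An algorithm has *time constant* $\tau$ on a class if $\mathcal E_T\le C(1+1/\tau)^{-T}$ for all $T$, uniformly over problems with bounded $f(0)-f^*$. The prefactor $C$ may depend on the graph and on all parameters.

Our upper bounds use the standard estimator

$$g^z=\frac p\mu\big(F_i(x+\mu\zeta,\xi)-F_i(x,\xi)\big)\zeta,\qquad\zeta\sim\mathrm{Unif}(\mathbb S^p).\tag{3}$$

### C. Erasure Compressors and the Rate Equation

An *erasure compressor* multiplies the vector of agent $i$ in iteration $k$ by $\chi_{i,k}\in\{0,1\}$, where $\Pr(\chi_{i,k}=1)=\delta$. The vectors $(\chi_{i,k})_i$ are i.i.d. over $k$ and independent of the samples and the seed. Their coordinates may be independent, identical, or coupled in any other way. Assumption 1 holds with $r=1$. Viewing compression as transmission failure follows [4], [14].

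Let $D_{ij}$ be the number of iterations that a message held by $j$ needs to reach $i$ when every informed agent keeps repeating it, with $D_{ii}=0$. For $N>0$, define $\tau(N)$ by

$$\boxed{\ \tau\,\rho(Z(\tau))=N,\qquad Z_{ij}(\tau)=\mathbb E\big[(1+1/\tau)^{-D_{ij}}\big].\ }\tag{4}$$

The function $\rho(Z(\tau))$ is continuous and nondecreasing, with values in $[1,n]$. Hence the solution is unique, lies in $[N/n,N]$, and satisfies $\tau(cN)\le c\,\tau(N)$ for $c\ge1$. On trees, and on any graph when all agents are erased together,

$$Z_{ij}(\tau)=\Big(1+\frac1{\delta\tau}\Big)^{-d_{ij}}.$$

The relevant values of $N$ are

$$N_-=\frac{(p-2)(p-5)\eta_1^2}{p+8\eta_1^2},\qquad N_+=p(1+\eta_1^2),\qquad\gamma=\frac{N_+}{N_-}.\tag{5}$$

For $p\ge8$ and $\eta_1>0$ we have $\gamma>1$. If $\eta_1\to\infty$ and $\eta_1^2/p\to0$, then $N_\pm\sim p\eta_1^2$ and $\gamma\to1$.

## III. CONSTRUCTIONS AND ANALYSIS

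### A. The Precision Recursion

Call $e=(i,k)$ a *slot*. Given the erasure pattern $\chi$, define its *past* by $\mathcal A_{i,0}=\emptyset$ and

$$\mathcal A_{i,k+1}=\mathcal A_{i,k}\cup\{(i,k)\}\cup\bigcup_{j\in\mathcal N_i:\ \chi_{j,k}=1}\mathcal A_{j,k}.\tag{6}$$

Given $\chi$ and the seed, every choice made in slot $e$ is a function of the oracle answers in $\mathcal A_e$. Moreover, $e'\in\mathcal A_e$ implies $\mathcal A_{e'}\subset\mathcal A_e$. Thus (6) is a random oracle graph in the sense of [15]. Define the *precision*

$$P_e(N)=1+\frac1N\sum_{e'\in\mathcal A_e}P_{e'}(N).\tag{7}$$

With multiplicative noise, a query is more informative when it is made closer to the solution. Equation (7) expresses this feedback, and it governs both our lower and upper bounds.

### B. Hard Problems

Let $\mathcal Q$ be the class of problems with the following properties:

- All agents have the same sample function and sample distribution.
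- Assumptions 2 and 3 hold, with $\ell=2(1+\eta_1)$.
- $f$ is $\frac12$-strongly convex with a $1$-Lipschitz Hessian.
- $f(x)=\frac12\|x-x^*\|^2$ on $2\mathbb B^p$, for some $x^*\in\mathbb B^p$.

Assumptions 4 and 5 then hold with $\eta_2=0$ and $\nu=1/2$.

Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that equals one on $\mathbb B^p$ and zero outside $2\mathbb B^p$. For $\theta\in\mathbb B^p$, put

$$w_\theta(x)=x-\varphi(x/K)\theta,\qquad\Psi(w)=\|w\|w,\qquad\eta^2=\eta_1^2(1-3/p),$$

$$F_\theta(x,\xi)=\tfrac12\|w_\theta(x)\|^2+\eta\langle\omega,\Psi(w_\theta(x))\rangle+b.\tag{8}$$

Here $\xi=(\omega,b)$, with independent $\omega\sim\mathrm{Unif}(\mathbb S^p)$ and $b\sim\mathrm{Unif}[-B,B]$. The large constants $K$ and $B$ make distant queries and individual function values nearly uninformative. We draw $\theta$ from the density $\pi(\theta)\propto(1-\|\theta\|^2)_+^2$.

### C. Algorithm Description

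The first algorithm weights each available estimate of $x^*$ by its precision.

> **Algorithm 1 (Precision-weighted averaging).** Set $N=N_+$. In each slot $e$:
>
> 1. Compute $P_e=P_e(N)$ from the stored records. Let $x_e$ be the projection onto $\mathbb B^p$ of
> $$\frac1{NP_e}\sum_{e'\in\mathcal A_e}P_{e'}(x_{e'}-g_{e'}).$$
> 2. Compute $g_e$ by (3) at $x_e$, with $\mu=1/(p\ell\sqrt{NP_e})$.
> 3. Broadcast the records of $\mathcal A_e$. Store the received records and the new record $(e,P_e,x_e-g_e)$.

**Remark 1.** On general graphs, Algorithm 1 is a benchmark. It fits the model only because an unerased real vector can encode a list of records. On a tree, one vector and one scalar per iteration suffice. Each agent broadcasts the sums of $P_{e'}(x_{e'}-g_{e'})$ and of $P_{e'}$ over its past. A receiver subtracts the contribution of its own side of the edge, which is what it last delivered. This is the relay principle of [16].

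The second algorithm works with any compressor. It combines aggregation over a ball, as in [7], with repeated compression of a residual, as in [4]. Fix a root $o$, a shortest-path spanning tree, and the ball $\mathcal S$ of radius $R$ around $o$, with $s=|\mathcal S|$.

To *send* a vector $w$, an agent starts from $\tilde w=0$ and repeats $\tilde w\leftarrow\tilde w+\mathcal C(w-\tilde w)/r$ for $\lceil3/\delta\rceil$ iterations. Its neighbors then also know $\tilde w$.

> **Algorithm 2 (Compressed descent over a ball).** Initialize $x_i=y_i=0$, and set
> $$J=\lceil64N_+(1+\eta_2)^2/s\rceil,\qquad m=\lceil\log_2(16\cdot5^R(1+\eta_2+\sqrt s))\rceil.$$
> In epoch $t=0,1,\dots$:
>
> 1. **Distribute** ($m$ times). All agents simultaneously send $w_i=x_i-y_i$. Add $\tilde w_i$ to $y_i$ and to $x_j$ for each child $j$ of $i$.
> 2. **Sample.** Each $i\in\mathcal S$ sums $J$ estimators (3) at $x_i$, with $\mu=2^{-t}/p$, and divides by $sJ$ to obtain $h_i$.
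> 3. **Collect** ($m$ times). All $i\in\mathcal S\setminus\{o\}$ simultaneously send $h_i$. Move $\tilde h_i$ from $h_i$ to the parent's $h$.
> 4. **Update.** Set $x_o\leftarrow x_o-h_o/\ell$.
>
> Each agent reports the value that $x_i$ had when step 1 was last completed, initially zero.

### D. Component Lemmas

In this subsection, $p\ge8$, $\eta_1>0$, and the compressor is an erasure compressor. The proofs are in Appendix B.

**Lemma 1 (One query).** For a sufficiently large $K=K(p,\eta_1)$, every problem (8) belongs to $\mathcal Q$, with $x^*=\theta$. For $x\ne x'$, the difference $Y=F_\theta(x,\xi)-F_\theta(x',\xi)$ has a density $q_\theta(Y)$ whose square root is $C^1$ in $\theta$. Its score $\nabla_\theta\log q_\theta(Y)$ has mean zero, and

$$\mathbb E\|\nabla_\theta\log q_\theta(Y)\|^2\le\frac{(p-2)^2}{N_-\,\|c(x,x')-\theta\|^2}.\tag{9}$$

Here $c(x,x')=(x+x')/2$ if both points lie in $K\mathbb B^p$, and $c(x,x')=0$ otherwise.

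**Lemma 2 (Precision limit).** For each $T\ge1$ there is $B$ such that every algorithm, run on (8) with $\theta\sim\pi$, satisfies

$$\Pr\big(\|x_{i,T}-\theta\|^2<t\mid\chi\big)\le6t\,P_{i,T}(N_-)+\tfrac1{26}\qquad\text{for all }i\text{ and }t>0.\tag{10}$$

The proof follows the Bayesian Fisher-information method [17], with Hardy's inequality in place of the van Trees inequality. Hardy's inequality bounds the expected *inverse* squared error. This is exactly the quantity in (9), so the information obeys a closed linear recursion.

**Lemma 3 (Attained precision).** On $\mathcal Q$, Algorithm 1 satisfies $\mathbb E[\|x_e-x^*\|^2\mid\chi]\le1/P_e(N_+)$.

**Lemma 4 (Growth of precision).** Let $N>0$, $\tau=\tau(N)$ and $\tau'=\tau+1/\delta-1$.

(a) $P_e(N/c)\le P_e(N)^c$ for all $c\ge1$.

(b) Some agent $i$ satisfies $\mathbb EP_{i,T}(N)\le n(1+1/\tau)^T$ for all $T$.

(c) Every agent satisfies $\mathbb E[1/P_{i,T}(N)]\le C(1+1/\tau')^{-T}$, with $C$ independent of $T$.

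## IV. MAIN RESULTS

**Theorem 1 (Lower bound).** Let $p\ge8$ and $\eta_1>0$. Fix a connected graph and an erasure compressor, and put $\tau_-=\tau(N_-)$. For every algorithm and every $T\ge1$, there are a problem in $\mathcal Q$ and an agent $i$ such that

$$\Pr\Big(\|x_{i,T}-x^*\|^2\ge\frac{(1+1/\tau_-)^{-T}}{13n}\Big)\ge\frac12,\qquad\mathcal E_T\ge\frac{(1+1/\tau_-)^{-T}}{104n^2}.\tag{11}$$

In particular, no algorithm has a time constant smaller than $\tau_-$ on $\mathcal Q$.

*Proof.* See Appendix C.

**Remark 2.** For one agent, (4) gives $\tau=N$. The Perron root $\rho(Z(\tau))=N/\tau$ is therefore the effective number of agents. It is a counterpart, for all algorithms, of the quantity found in [11] for decentralized SGD. In the sublinear rates of [1], the network enters only lower-order terms. Here the graph and $\delta$ determine the exponent.

The next two theorems show that the bound is attained.

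**Theorem 2 (Minimax error).** In the setting of Theorem 1, let $\mathcal R_{i,T}$ be the infimum over algorithms of $\sup_{\mathcal Q}\mathbb E\|x_{i,T}-x^*\|^2$, and let $r_{i,T}=\mathbb E[1/P_{i,T}(N_+)]$. For all $i$ and $T\ge1$,

$$\tfrac1{26}\,r_{i,T}^{\,\gamma}\le\mathcal R_{i,T}\le r_{i,T}.\tag{12}$$

Algorithm 1, which uses messages of unrestricted length, attains the upper bound. It has time constant

$$\tau(N_+)+\frac1\delta-1\ \le\ \gamma\tau_-+\frac1\delta-1.$$

*Proof.* See Appendix C.

**Theorem 3 (Smooth P–Ł costs).** Fix a connected graph and an erasure compressor, and allow messages of unrestricted length. Suppose that all $f_i=f$, that Assumptions 2, 3 and 5 hold, that $\nabla^2f$ is $M$-Lipschitz, and that $f$ has a unique minimizer $x^*$, with $\|x^*\|\le1$. For any $\epsilon,\beta\in(0,1)$, there are an algorithm and a constant $C$ such that, for all these problems and all $i,T$,

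$$\Pr\big(\|x_{i,T}-x^*\|^2>C(1+1/\tau_\epsilon)^{-T}\big)\le\beta,\qquad\tau_\epsilon=(1+\epsilon)\tau(N_+)+\frac1\delta-1.$$

*Proof.* See Appendix D.

**Remark 3.** The constants $\ell,\nu,M$ affect $C$ but not $\tau_\epsilon$. If $\ell\ge2(1+\eta_1)$, $\nu\le1/2$ and $M\ge1$, this class contains $\mathcal Q$. For $p\ge8$ and $\eta_1>0$, Theorems 1 and 3 then place its optimal time constant in probability between $\tau_-$ and $\gamma\tau_-+1/\delta-1$.

Finally, we allow arbitrary compressors, nonunique minimizers and costs without a Lipschitz Hessian.

**Theorem 4 (Arbitrary compressors).** Suppose that Assumptions 1–5 hold and that $\frac1s\sum_{i\in\mathcal S}f_i=f$. Then Algorithm 2 has time constant

$$\mathcal O\Big(\frac\ell\nu\Big[\frac{p(1+\eta_1^2)(1+\eta_2)^2}s+\frac{R+\log(2+\eta_2+s)}\delta\Big]\Big),\tag{13}$$

with an absolute implied constant.

*Proof.* See Appendix E.

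**Remark 4.** The condition on $\mathcal S$ always holds for the whole network. Thus linear speedup is available under the hypotheses of [1, Theorem 3] until the second term of (13) dominates. With identical costs, every ball is admissible.

## V. EXAMPLES

**Corollary 1 (Standard graphs).** The following statements hold for every erasure compressor.

(i) If $n\max_{i,j}d_{ij}\le\delta N$, then $\tau(N)\le\mathrm eN/n$. If all degrees are at most $\Delta$ and $\delta N\le1/(2\Delta)$, then $\tau(N)\ge N/2$, regardless of $n$.

(ii) On a ring,

$$\tau(N)\ge\frac{\sqrt{1+8\delta N}-1}{4\delta},$$

with equality in the limit $n\to\infty$.

(iii) On the torus $\mathbb Z_L^q$ with $L\ge3$, up to constants depending only on $q$,

$$\tau(N)\asymp\max\big\{N/n,\ \min\{N,(N/\delta^q)^{1/(q+1)}\}\big\}.$$

*Proof.* See Appendix F.

**Rings.** Suppose $1\ll\eta_1^2\ll p$ and $\delta p\eta_1^2\gg1$. With an erasure compressor on a sufficiently long ring, the optimal time constant on $\mathcal Q$ is

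$$(1+o(1))\sqrt{\frac{p\eta_1^2}{2\delta}}.$$

The costs of gradient estimation and compression thus enter through their product. For $p=10^6$, $\eta_1=20$ and $\delta=0.01$, Theorems 1 and 2 place the optimum between $1.411\times10^5$ and $1.417\times10^5$.

**Tori.** Fix $q$, $\eta_1>0$, $\ell\ge2(1+\eta_1)$ and $\nu\le1/2$, and let $p\ge8$ and $\delta p\ge1$. In Theorem 4, take $R$ to be the smaller of the diameter and $\lceil(\delta p)^{1/(q+1)}\rceil$, so that $s\asymp R^q$. The resulting bound matches Corollary 1(iii). Hence, in the worst case over identical P–Ł costs and compressors satisfying Assumption 1, the optimal time constant is

$$\Theta\big(p/n+(p/\delta^q)^{1/(q+1)}\big).$$

**Retuning CZSD.** With a constant step $\alpha$, CZSD updates $x_{i,k+1}=u_{i,k}-\alpha g^z_{i,k}$. Here $u_{i,k}$ does not depend on the current directions, and $\sum_iu_{i,k}=\sum_ix_{i,k}$. Take $F_i=\frac12\|x-x^*\|^2$ with $x^*\ne\bar x_0$. Then (3) has mean $x-x^*$ and variance at least $(p-1)\|x-x^*\|^2$. Therefore

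$$\mathbb E\bar x_{k+1}-x^*=(1-\alpha)(\mathbb E\bar x_k-x^*),$$

$$\sum_i\mathbb E\|x_{i,k+1}-x^*\|^2\ge\alpha^2(p-1)\sum_i\mathbb E\|x_{i,k}-x^*\|^2.$$

Since $\max\{(1-\alpha)^2,\alpha^2(p-1)\}\ge(1+1/\sqrt{p-1})^{-2}$, its time constant is at least $\sqrt{p-1}/3$ on every graph. So no constant step attains the optimal order $p^{1/3}$ on a large two-dimensional torus with $\delta=1$.

## VI. CONCLUSIONS

Equation (4) limits every improvement of the linear rate in [1]. For erasure compressors, unrestricted messages and $1\ll\eta_1^2\ll p$, it gives the optimal time constant on the classes of Theorems 2 and 3, up to a factor $1+o(1)$ and an additive $1/\delta-1$. Our lower bound does not cover $\eta_1=0$. We also leave open the sharp constant for other compressors, and whether the factor $\ell/\nu$ in (13) is necessary.

## APPENDIX

### A. Useful Lemmas

**Hardy's inequality** [18]. If $p\ge3$ and $\psi$ is Lipschitz with compact support, then for every $x$,

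$$\int\frac{\psi(\theta)^2}{\|\theta-x\|^2}\,d\theta\le\frac4{(p-2)^2}\int\|\nabla\psi(\theta)\|^2d\theta.\tag{14}$$

**Quadratic growth** [19]. A smooth function that satisfies Assumption 5 and has a unique minimizer obeys $f(x)-f^*\ge\frac\nu2\|x-x^*\|^2$.

**The estimator.** Put $g^0=p\langle\nabla F_i(x,\xi),\zeta\rangle\zeta$. Assumptions 2 and 3 and $\mathbb E\zeta\zeta^\top=I/p$ give

$$\|g^z-g^0\|\le\tfrac12p\ell\mu,\qquad\mathbb Eg^0=\nabla f_i(x),\qquad\mathbb E\|g^0-\nabla f_i(x)\|^2\le(N_+-1)\|\nabla f_i(x)\|^2.\tag{15}$$

**The map $\Psi$.** Its Jacobian is $\Psi'(w)=\|w\|I+ww^\top/\|w\|$, with $\Psi'(0)=0$. For all $a,a'$,

$$\|\Psi'(a)-\Psi'(a')\|\le2\|a-a'\|,\qquad\|\Psi(a)-\Psi(a')\|\ge\tfrac12(\|a\|+\|a'\|)\|a-a'\|.\tag{16}$$

For the first bound, fix a unit vector $v$. The gradient of $w\mapsto v^\top\Psi'(w)v$ has squared norm $4-3(1-\langle w,v\rangle^2/\|w\|^2)^2\le4$, and $\Psi'$ is symmetric. The second bound follows from

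$$\langle\Psi(a)-\Psi(a'),a-a'\rangle=\tfrac12(\|a\|+\|a'\|)\big(\|a-a'\|^2+(\|a\|-\|a'\|)^2\big).$$

**Passage times.** Extend $\chi$ to negative times. Let $D^T_{ij}$ be the least $d\ge0$ such that a message held by $j$ at the start of iteration $T-d$ reaches $i$ by the start of iteration $T$. By stationarity, $D^T_{ij}$ has the law of $D_{ij}$. By (6),

$$\mathcal A_{i,T}=\{(j,k):0\le k<T-D^T_{ij}\}.\tag{17}$$

The next lemma adapts Aldous's argument for monotone set-valued processes [20] to exponential moments.

**Lemma 5.** Let $\tau>0$, $u=1+1/\tau$ and $u'=1+1/(\tau+1/\delta-1)$. Then $\mathbb E[(u')^{D_{ij}}]\le1/Z_{ij}(\tau)$.

*Proof.* Fix $j$. For a nonempty set $S$ of agents, let $D_S$ be the time for a message from $j$ to reach $S$. Put $h(S)=\mathbb Eu^{-D_S}$, which is nondecreasing in $S$. Let $S^+$ consist of $S$ and its neighbors.

Once the message reaches $S^+$, an independent geometric wait with parameter $\delta$ suffices to reach $S$. For such a wait $W$,

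$$\mathbb Eu^{-W}=z:=\frac{\delta\tau}{1+\delta\tau}.$$

Hence $h(S)\ge z\,h(S^+)$.

The sets $S_d=\{l:D^T_{il}\le d\}$ form a Markov chain:

$$S_{d+1}=S_d\cup\{l\in S_d^+:\chi_{l,T-d-1}=1\}.$$

Started from $S$, this chain first contains $j$ at a time with the law of $D_S$. Consequently, while $j\notin S_d$, the ratio $X=h(S_{d+1})/h(S_d)$ has conditional mean $u$ and lies in $[1,1/z]$. On this interval $1/X\le1+z-zX$, so

$$\mathbb E[1/X\mid S_d]\le1-z/\tau=1/u'.$$

Thus $(u')^d/h(S_d)$, stopped at $D^T_{ij}$, is a nonnegative supermartingale. It starts at $1/Z_{ij}(\tau)$ and ends at $(u')^{D^T_{ij}}$. Fatou's lemma gives the claim. ∎

### B. Proofs of Lemmas 1–4

**1) Proof of Lemma 1.** Implied constants here depend only on $p$, $\eta_1$ and $\varphi$. Write $w=w_\theta$. Its Jacobian in $x$ is $w'=I+\mathcal O(1/K)$. Its second and third derivatives are $\mathcal O(K^{-2})$ and $\mathcal O(K^{-3})$, and they vanish unless $\|w\|\le2K+1$. We have

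$$f=\tfrac12\|w\|^2,\qquad\nabla F_\theta=(w')^\top\big(w+\eta\Psi'(w)\omega\big).$$

Hence $\nabla^2f=I+\mathcal O(1/K)$ and $\nabla^3f=\mathcal O(K^{-2})$. By (16), $\nabla F_\theta$ has Lipschitz constant at most $(1+2\eta)(1+\mathcal O(1/K))$. Since $\mathbb E\|\Psi'(w)\omega\|^2=(1+3/p)\|w\|^2$, the gradient variance is at most

$$(1+\mathcal O(1/K))(1-9/p^2)\,\eta_1^2\|\nabla f\|^2.$$

The problem therefore lies in $\mathcal Q$ for large $K$.

Put $a=w_\theta(x)$ and $a'=w_\theta(x')$. For large $K$, $\|a-a'\|\ge\|x-x'\|/2$. Then $Y=m+\eta St$, where

$$m=\tfrac12(\|a\|^2-\|a'\|^2),\qquad S=\|\Psi(a)-\Psi(a')\|>0,$$

and $t$ has density proportional to $(1-t^2)_+^{(p-3)/2}$. Both $m$ and $S$ are $C^1$ in $\theta$. Since $p\ge8$, so is $\sqrt{q_\theta(Y)}$. With $\lambda=(p-3)t/(1-t^2)$, the score equals

$$\lambda\,\frac{\nabla_\theta m}{\eta S}+(t\lambda-1)\frac{\nabla_\theta S}S.$$

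As $t^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$,

$$\mathbb E[t\lambda]=1,\qquad\mathbb E\lambda^2=\frac{(p-2)(p-3)}{p-5},\qquad\mathbb E(t\lambda-1)^2=\frac{2(p-2)}{p-5}.$$

Odd functions of $t$ have mean zero. Thus the score is centered, and its second moment is

$$\frac{p-2}{p-5}\cdot\frac{(p/\eta_1^2)\|\nabla_\theta m\|^2+2\|\nabla_\theta S\|^2}{S^2}.\tag{18}$$

If both points lie in $K\mathbb B^p$, then $a=x-\theta$ and $a'=x'-\theta$. By (16),

$$\|\nabla_\theta m\|=\|x-x'\|,\qquad\|\nabla_\theta S\|\le2\|x-x'\|,\qquad S\ge\|x-x'\|\,\Big\|\frac{x+x'}2-\theta\Big\|.$$

Substitution in (18) gives (9).

Otherwise, (16) gives $S\ge(K-1)\|x-x'\|/4$. The maps $x\mapsto\varphi(x/K)w(x)$ and $x\mapsto\varphi(x/K)\Psi'(w(x))$ are Lipschitz uniformly in $K$. Hence $\nabla_\theta m$ and $\nabla_\theta S$ are $\mathcal O(\|x-x'\|)$, and (18) is $\mathcal O(K^{-2})$. Since $\|\theta\|\le1$, (9) holds with $c=0$ for large $K$. ∎

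**2) Proof of Lemma 2.** First suppose that the oracle returns only the difference $Y$. When the two points coincide, replace the known answer zero by an independent standard normal variable, whose score is zero. Condition on $\chi$ and the seed. We show by induction on time that every function $\hat x$ of the answers in $\mathcal A_e$ satisfies

$$\mathbb E\|\hat x-\theta\|^{-2}\le6P_e(N_-).\tag{19}$$

The set $\mathcal A_e$ contains the past of each of its slots. Therefore $\theta$ and these answers have joint density

$$\psi^2=\pi(\theta)\prod_{e'\in\mathcal A_e}q_{\theta,e'}(Y_{e'}),$$

where the query points of $e'$ are determined by the answers in $\mathcal A_{e'}$. For fixed answers, $\psi$ is Lipschitz in $\theta$ and supported in $\mathbb B^p$. Apply (14) with center $\hat x$, and then integrate over the answers. Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$,

$$(p-2)^2\,\mathbb E\|\hat x-\theta\|^{-2}\le\mathbb E\Big\|\nabla\log\pi+\sum_{e'\in\mathcal A_e}\nabla_\theta\log q_{\theta,e'}\Big\|^2.\tag{20}$$

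The point $c$ in (9) for slot $e'$ is a function of the answers in $\mathcal A_{e'}$. By induction, the score of $e'$ has second moment at most $6(p-2)^2P_{e'}(N_-)/N_-$. Since $\|\theta\|^2\sim\mathrm{Beta}(p/2,3)$,

$$\mathbb E\|\nabla\log\pi\|^2=2p(p+4)\le6(p-2)^2.$$

Given $\theta$, the scores in chronological order are martingale differences. All cross terms in (20) therefore vanish, and (7) gives (19). Markov's inequality now gives (10) for the difference oracle, without the term $1/26$.

It remains to simulate the oracle that returns both values. If both points have norm at least $2K$, the answer does not depend on $\theta$ and can be generated from the seed.

Otherwise, say $\|x\|<2K$. Return $(b',b'-Y)$, with a fresh $b'\sim\mathrm{Unif}[-B,B]$. Given $\theta$ and $\omega$, the true answer is $(b+G,b+G-Y)$, where $|G|\le G_0:=(1+\eta)(2K+1)^2$. The two laws are within total variation distance $G_0/(2B)$. With $B=13nTG_0$, the simulation of all $nT$ queries fails with probability at most $1/26$, for every $\theta$ and $\chi$. ∎

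**3) Proof of Lemma 3.** Condition on $\chi$ and use induction on time, with $N=N_+$. All queries lie in $2\mathbb B^p$, where $f$ is quadratic, so (3) is unbiased. Hence $\varepsilon_{e'}=x_{e'}-x^*-g_{e'}$ are martingale differences. By (15) and induction,

$$\|\varepsilon_{e'}\|_{\rm rms}\le\sqrt{\frac{N-1}{P_{e'}}}+\frac1{2\sqrt{NP_{e'}}}\le\sqrt{\frac N{P_{e'}}}.$$

Before projection, the error in slot $e$ is $P_e^{-1}\big(-x^*+\sum_{e'}P_{e'}\varepsilon_{e'}/N\big)$. Its second moment is at most

$$P_e^{-2}\Big(1+\sum_{e'}P_{e'}/N\Big)=1/P_e.$$

Projection does not increase the error. ∎

**4) Proof of Lemma 4.** (a) For a finite set $\mathcal A$ containing the past of each of its slots, put $P(\mathcal A;N)=1+\frac1N\sum_{e\in\mathcal A}P_e(N)$. We prove the claim for all such sets by induction on their size. The empty set is immediate.

Let $e$ be a latest slot of $\mathcal A$. Put $a=P(\mathcal A\setminus\{e\};N)$ and $b=P(\mathcal A_e;N)\le a$. Induction and Bernoulli's inequality give

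$$P(\mathcal A;N/c)\le a^c+\frac{cb^c}N\le a^c\Big(1+\frac{cb}{aN}\Big)\le\Big(a+\frac bN\Big)^c=P(\mathcal A;N)^c.$$

(b) Let $u=1+1/\tau$. By the Perron–Frobenius theorem, $Z(\tau)v=(N/\tau)v$ for some positive vector $v$. Normalize it by $\min_iv_i=N/\tau\le n$.

The event $(j,k)\in\mathcal A_{i,T}$ depends only on erasures after iteration $k$, while $P_{j,k}$ depends only on earlier ones. Thus

$$\mathbb EP_{i,T}=1+\frac1N\sum_j\sum_{k=0}^{T-1}\Pr(D_{ij}<T-k)\,\mathbb EP_{j,k}.$$

Since $\sum_{a\ge1}\Pr(D_{ij}<a)u^{-a}=\tau Z_{ij}(\tau)$,

$$v_iu^T=\frac1N\sum_j\sum_{k=-\infty}^{T-1}\Pr(D_{ij}<T-k)\,v_ju^k.$$

The terms with $j=i$ and $k<0$ sum to $v_i\tau/N\ge1$. Induction gives $\mathbb EP_{i,T}\le v_iu^T$. Choose $i$ minimizing $v_i$.

(c) Let $u'=1+1/\tau'$, and now normalize $v$ by $\sum_jv_j=N/\tau'$. For $k<0$, define $P_{j,k}=v_j(u')^k$. These auxiliary values sum to $N$. Hence (7) and (17) give, for $T\ge0$,

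$$NP_{i,T}\ge\sum_j\sum_{a\ge1}X_{ja},\qquad X_{ja}=P_{j,\,T-D^T_{ij}-a}.$$

We claim that $\mathbb E[1/P_{j,k}]\le(u')^{-k}/v_j$. This holds for $k<0$. Assume it for all $k<T$. The event $D^T_{ij}=d$ depends only on iterations $T-d,\dots,T-1$, so it is independent of $P_{j,T-d-a}$. Lemma 5 gives

$$\mathbb E[1/X_{ja}]\le1/b_{ja},\qquad b_{ja}=Z_{ij}(\tau)\,v_j\,(u')^{T-a}.$$

By Cauchy–Schwarz, $(\sum b_{ja})^2\le(\sum X_{ja})(\sum b_{ja}^2/X_{ja})$. Therefore

$$\mathbb E\frac1{P_{i,T}}\le\frac N{\sum b_{ja}}=\frac\tau{\tau'}\cdot\frac{(u')^{-T}}{v_i}\le\frac{(u')^{-T}}{v_i}.\qquad∎$$

### C. Proofs of Theorems 1 and 2

Take the agent of Lemma 4(b) with $N=N_-$. Average (10) over $\chi$, with $t=(1+1/\tau_-)^{-T}/(13n)$. The right side is at most $6/13+1/26=1/2$. Hence some fixed $\theta$ satisfies the first part of (11). Strong convexity gives

$$\mathcal E_T\ge\frac1{4n}\sum_j\mathbb E\|x_{j,T}-x^*\|^2,$$

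which proves the second part.

For Theorem 2, use (10) with $t=1/(13P_{i,T}(N_-))$. Lemma 4(a) and Jensen's inequality give

$$26\,\mathcal R_{i,T}\ge\mathbb E[1/P_{i,T}(N_-)]\ge\mathbb E[P_{i,T}(N_+)^{-\gamma}]\ge r_{i,T}^{\,\gamma}.$$

The upper bound is Lemma 3. The estimates of Algorithm 1 lie in $\mathbb B^p$, so $\mathcal E_T\le\max_ir_{i,T}$. Lemma 4(c) then gives the time constant. ∎

### D. Proof of Theorem 3

Quadratic growth and smoothness give $\nu I\preceq\nabla^2f(x^*)\preceq\ell I$. Fix $\iota\in(0,\nu/2)$, to be chosen below.

**Initialization.** One agent runs Algorithm 2 alone to approximate $x^*$. It then estimates the Hessian by finite differences of averaged estimators (3), and the network relays the result. We apply Theorem 4, quadratic growth, (15), the Lipschitz Hessian and Markov's inequality. After a fixed number of iterations, uniform over the class, the following holds with probability at least $1-\beta/2$: all agents know $x_0$ and a symmetric $H$ with

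$$\|x_0-x^*\|\le\iota,\qquad\|H-\nabla^2f(x^*)\|\le\iota.$$

Condition on such an outcome and restart the clock.

Put $\varrho=2\ell\iota$ and $\mathcal K=\{x:\|H(x-x_0)\|\le\varrho\}$. Then $x^*\in\mathcal K$, and $\|x-x^*\|\le8\ell\iota/\nu$ on $\mathcal K$. Taylor's theorem gives, for $x\in\mathcal K$,

$$\|\nabla f(x)-H(x-x^*)\|\le\epsilon'\|H(x-x^*)\|,\qquad\epsilon'=\frac{2\iota}\nu\Big(1+\frac{4M\ell}\nu\Big).\tag{21}$$

Choose $\iota$ so that $1+10n\epsilon'\le\sqrt{1+\epsilon}$.

**Main phase.** Run Algorithm 1 with $N=(1+\epsilon)N_+$ and $\mu=\epsilon'\varrho/(p\ell\sqrt{P_e})$. Now let $x_e$ be the projection onto $\mathcal K$, in the norm $\|H\cdot\|$, of

$$\frac1{P_e}\Big(x_0+\sum_{e'\in\mathcal A_e}\frac{P_{e'}}N(x_{e'}-H^{-1}g_{e'})\Big).$$

Given $\chi$, we show by induction that

$$\|H(x_e-x^*)\|_{\rm rms}\le s_e:=\varrho\sqrt{(1+\epsilon)/P_e}.$$

Write $H(x_{e'}-x^*)-g_{e'}$ as the martingale difference $\nabla f(x_{e'})-g^0_{e'}$ plus a remainder. By (15) and (21), their rms norms are at most $\sqrt{N_+}(1+\epsilon')s_{e'}$ and $2\epsilon's_{e'}$, respectively. Orthogonality of the martingale differences and (7) give

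$$P_e\|H(x_e-x^*)\|_{\rm rms}\le(1+\epsilon')\varrho\sqrt{P_e}+\frac{2\epsilon'\varrho\sqrt{1+\epsilon}}N\sum_{e'\in\mathcal A_e}\sqrt{P_{e'}}.$$

Whenever $e'\in\mathcal A_e$, (7) gives $P_e\ge(1+1/N)P_{e'}$. Summing a geometric series over each agent's slots yields $\sum_{e'}\sqrt{P_{e'}}\le3nN\sqrt{P_e}$. The right side above is thus at most $(1+10n\epsilon')\varrho\sqrt{P_e}$, which closes the induction.

Lemma 4(c), the bound $\tau(N)\le(1+\epsilon)\tau(N_+)$ and Markov's inequality at level $\beta/2$ finish the proof. ∎

### E. Proof of Theorem 4

Each send satisfies $\|w-\tilde w\|_{\rm rms}\le\frac14\|w\|_{\rm rms}$, because $(1-\delta)^{\lceil3/\delta\rceil}\le1/16$. Hence also $\|\tilde w\|_{\rm rms}\le\frac54\|w\|_{\rm rms}$.

Let $d_i$ be the depth of agent $i$. A repetition of step 1 replaces $w_i$ by $w_i-\tilde w_i+\tilde w_{{\rm parent}(i)}$, the last term being absent at the root. It therefore at least halves

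$$U=\max_i5^{-d_i}\|x_i-y_i\|_{\rm rms}.$$

Likewise, a repetition of step 3 preserves $\sum_ih_i$ and at least halves $\sum_{i\ne o}5^{d_i}\|h_i\|_{\rm rms}$. Since $x_i=y_{{\rm parent}(i)}$ for $i\ne o$, we also have $\|x_i-x_o\|_{\rm rms}\le5^{d_i}U$.

After step 1 of epoch $t$, put

$$G_t=\|\nabla f(x_o)\|_{\rm rms},\qquad V_t=\ell5^RU,\qquad a_t=\ell2^{-t},\qquad A_t=G_t+V_t+a_t.$$

For $i\in\mathcal S$, we have $\|\nabla f_i(x_i)\|_{\rm rms}\le(1+\eta_2)G_t+V_t$. By (15), independence of the samples and the choice of $J$, after step 2,

$$\Big\|\sum_ih_i-\nabla f(x_o)\Big\|_{\rm rms}\le V_t+a_t+\frac{A_t}8,\qquad\sum_i\|h_i\|_{\rm rms}\le(1+\eta_2+\sqrt s)A_t.$$

By the choice of $m$, step 3 adds an error of at most $A_t/16$. Thus

$$\|h_o-\nabla f(x_o)\|_{\rm rms}\le\tfrac14G_t+\tfrac54(V_t+a_t),\qquad\|h_o\|_{\rm rms}\le\tfrac54A_t.$$

It follows that $V_{t+1}\le2^{-m}\big(V_t+\frac54\,5^RA_t\big)\le A_t/12$.

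Smoothness gives

$$2\ell\big(f(x-h/\ell)-f(x)\big)\le\|h-\nabla f(x)\|^2-\|\nabla f(x)\|^2.$$

Define $\Lambda_t=2\ell\,\mathbb E[f(x_o)-f^*]+12V_t^2$. Using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and then Assumption 5,

$$\Lambda_{t+1}\le2\ell\,\mathbb E[f(x_o)-f^*]-\tfrac12G_t^2+5V_t^2+5a_t^2\le\Big(1-\frac\nu{2\ell}\Big)\Lambda_t+5\ell^24^{-t}.$$

Hence $\Lambda_t\le(\Lambda_0+20\ell^2)(1-\nu/(2\ell))^t$, where $\Lambda_0=2\ell(f(0)-f^*)$.

Finally, $\|x_i-x_o\|_{\rm rms}\le5^nV_t/\ell$ and $f(\bar x)-f^*\le2(f(x_o)-f^*)+\ell\|\bar x-x_o\|^2$. So the error (2) is at most a constant times $\Lambda_t$. An epoch lasts $J+2m\lceil3/\delta\rceil$ iterations, which gives (13). ∎

### F. Proof of Corollary 1

Let $z=\delta\tau/(1+\delta\tau)$. The travel time along a fixed simple path is a sum of independent geometric variables, and $D_{ij}$ is the least such time. Hence

$$z^{d_{ij}}\le Z_{ij}(\tau)\le\sum_{\text{simple paths from }j\text{ to }i}z^{\text{length}}.\tag{22}$$

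Also, $\rho(Z)$ lies between the smallest and largest row sums of $Z$.

(i) In the first case, $\delta\tau\ge\delta N/n\ge d_{ij}$ for all $i,j$, so every entry of $Z$ is at least $1/\mathrm e$. In the second case, $z\le\delta N\le1/(2\Delta)$, so every row sum is at most $\sum_{l\ge0}(\Delta z)^l\le2$.

(ii) By (22), every row sum is at most $1+2z/(1-z)=1+2\delta\tau$, and it converges to this value as $n\to\infty$. Solve $\tau(1+2\delta\tau)=N$.

(iii) It suffices to show that every row sum has order $\min\{n,(1+\delta\tau)^q\}$. For the lower bound, count the agents within distance $\delta\tau$. Each contributes at least $1/\mathrm e$.

For the upper bound, put $\tau_0=1/(6q\delta)$. At most $(2q)^l$ paths of length $l$ start at a vertex, so (22) gives, for $i\ne j$,

$$Z_{ij}(\tau_0)\le\sum_{l\ge d_{ij}}3^{-l}\le2^{-d_{ij}}.$$

By monotonicity, this also covers $\tau\le\tau_0$. For $\tau\ge\tau_0$, Bernoulli's and Jensen's inequalities give

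$$Z_{ij}(\tau)\le Z_{ij}(\tau_0)^{\tau_0/\tau}\le2^{-d_{ij}\tau_0/\tau}.$$

Summing over the torus completes the proof. ∎

## REFERENCES

[1] H. Wang, X. Yi, and Y. Hong, "Compressed zeroth-order algorithm for stochastic distributed nonconvex optimization," arXiv:2503.23426, 2025.

[2] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, 2022.

[3] H. Wang, X. Yi, Y. Hong, and M. Liwang, "Heterogeneous distributed zeroth-order nonconvex optimization with communication compression," arXiv:2602.08659, 2026.

[4] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[5] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

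[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[7] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[10] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[11] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," *NeurIPS*, 2022.

[12] K. Guillaume and J. Chhor, "Critical batch size and the single-sample rule for zeroth-order SGD under interpolation," arXiv:2612.24408, 2026.

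[13] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," *Ann. Appl. Probab.*, 2019.

[14] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[16] T. Vogels et al., "RelaySum for decentralized deep learning on heterogeneous data," *NeurIPS*, 2021.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[18] A. A. Balinsky, W. D. Evans, and R. T. Lewis, *The Analysis and Geometry of Hardy's Inequality*. Springer, 2015.

[19] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

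[20] D. J. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," *ALEA*, 2016.
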